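\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OL}{\mathrm{OL}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\ov}{\overline}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\Cyc}{\mathrm{Cyc}}

\title{Limits on extending the ordered logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
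\maketitle

\begin{abstract}
\noindent
We study satisfiability, over vocabularies of unbounded arity, for extensions of the ordered logic by finitely many operators that act on the last few coordinates of relations. For operators given by self-join-free conjunctive rules with inequalities, where no variable is repeated inside an atom, the problem is either \textsc{Pspace}-complete, with models of linear size, or \textsc{NexpTime}-hard. In the presence of the swap operator, unions of inequality-free rules, now with self-joins allowed, give either a \textsc{NexpTime}-complete or an undecidable problem. Both borders have simple syntactic descriptions. No such short list of outcomes exists for arbitrary first-order operators: a single one can produce any recursively enumerable Turing degree.
\end{abstract}

\section{Introduction}

Loosely put, the ordered logic is the part of first-order logic in which every atom lists the variables in the order of their quantification, starting from the outermost one. A typical sentence is
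\[\forall v_1\bigl(P(v_1)\lor\forall v_2(R(v_1,v_2)\to\exists v_3\,S(v_1,v_2,v_3))\bigr).\]
Its satisfiability problem is \textsc{Pspace}-complete \cite{Herzig,Jaakkola}. In the algebraic framework of Jaakkola and Kuusisto \cite{JK} the logic is generated by complementation, intersection and projection, and it is extended by adding further operators.

Jaakkola \cite{Jaakkola} examined several such operators one by one. Equality between the last two coordinates keeps the complexity at \textsc{Pspace} and the models at polynomial size. Swapping the last two coordinates raises the complexity to \textsc{NexpTime}, and cyclic permutation leads to undecidability. He read these results as evidence that nearly every relaxation of the syntax is expensive, equality being an exception. In this article we ask how far the positive results can be pushed when the operator ranges over an infinite family. Our operators are \emph{local}: they act on the last few coordinates and treat the earlier ones as parameters.

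We first consider operators defined by conjunctive rules, which may contain inequalities but repeat no relation symbol, and no variable inside an atom. Here we find all the exceptions. If every variable of a rule is always preceded by the same sequence of variables, then the extension stays in \textsc{Pspace} and has models of linear size, whatever the inequalities are. Every other rule causes \textsc{NexpTime}-hardness and destroys the polynomial model property. The \textsc{NexpTime} lower bounds in \cite{Jaakkola} use relations of arity at most two. Ours has to use unbounded arity, since some of the hard extensions are in \textsc{NP} for each fixed arity.

Next we turn to the ordered logic with swap, and add operators defined by unions of inequality-free rules, with repeated relation symbols allowed. We show that this logic is maximal: each such operator either can already be simulated in it or makes it undecidable. As a consequence, for rules without inequalities and repeated symbols, and in the presence of the substitution operator, only three complexities are possible, namely \textsc{Pspace}, \textsc{NexpTime} and $\Pi^0_1$.

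Finally we show that some restriction on the operators is necessary. One repeated relation symbol is enough to obtain an \textsc{ExpTime}-complete extension. With a single first-order definable operator we obtain every recursively enumerable Turing degree, and complete problems for all the usual classes from \textsc{ExpTime} up through the elementary hierarchy. The obstacle here is that an operator can be applied to arbitrary Boolean combinations of relations, which tends to create unintended expressive power. We overcome it by a coding under which different Boolean combinations carry unrelated information.

To our knowledge, earlier work treats individual extensions of the ordered logic. Besides \cite{Jaakkola}, this includes the grooved fragments of Yin and Pascucci \cite{YP}. The closest maximality result concerns the adjacent fragment, which becomes undecidable under any relaxation of its condition on argument sequences \cite{BKP}. Our last theorem is in the spirit of Hanf's finitely axiomatizable theories of arbitrary recursively enumerable degree \cite{Hanf}. Borrowed techniques are credited where they are used.

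\section{Operators and rules}

We follow the framework of \cite{JK,Jaakkola}. Vocabularies are relational, domains are non-empty, and every relation has a definite arity. Given a set $\F$ of relation operators, the \textbf{terms} of $\mathrm{GRA}(\F)$ are built from relation symbols and the $0$-ary constants $\top,\bot$ by applying operators of $\F$. In a model $\A$ a term $\T$ denotes a relation $\sem{\T}_\A$, and $\T$ is \textbf{satisfiable} if this relation is non-empty for some $\A$. In the size $|\T|$, an occurrence of a $k$-ary symbol counts as $k$.

The operator $\neg$ is complementation, $\cap$ intersects relations of equal arity, and $\exists$ projects away the last coordinate. We write
\[\OL(\F):=\mathrm{GRA}(\F\cup\{\neg,\cap,\exists\}),\]
so that $\OL(\varnothing)$ is the ordered logic. We use $\cup,\to,\leftrightarrow,\forall$ as abbreviations, and $\forall^k,\exists^k$ for repeated quantifiers. Four further operators from \cite{Jaakkola} will appear.
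\begin{enumerate}
\item[$s)$] The \textbf{swap} is $sX=\{\ov{a}bc\mid \ov{a}cb\in X\}$.
\item[$E)$] The \textbf{equality} operator is $EX=\{\ov{a}bc\in X\mid b=c\}$.
\item[$I)$] The \textbf{substitution} operator is $IX=\{\ov{a}b\mid\ov{a}bb\in X\}$.
\item[$C)$] For unary $P$, the \textbf{one-dimensional intersection} is $C(X,P)=\{\ov{a}b\in X\mid b\in P\}$.
\end{enumerate}
On arguments of unsuitable arities an operator returns $\bot$ or its argument. We assume that such applications have been removed, and that the inputs to satisfiability problems are $0$-ary.

The \textbf{section} of a relation $X$ at a tuple $\ov p$ is $X[\ov p]=\{\ov b\mid\ov p\ov b\in X\}$.

\begin{definition}
Let $\varphi(\ov x)$ be a first-order formula over symbols $R_1,\dots,R_m$, $m\ge1$, of arities $r_1,\dots,r_m\geq0$. The \textbf{local operator} defined by $\varphi$ takes relations $X_1,\dots,X_m$ over $A$ of arities $k+r_1,\dots,k+r_m$, for any $k\geq 0$, and returns
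\[\{\ov p\,\ov a\mid \ov p\in A^k\text{ and }(A,X_1[\ov p],\dots,X_m[\ov p])\models\varphi(\ov a)\}.\]
We call $k$ the \textbf{level} of the application.
\end{definition}

All the operators above except $C$ are local. By a \textbf{word} we mean a possibly empty sequence of \emph{pairwise distinct} variables.

\begin{definition}
A \textbf{rule} is an expression
\[(w_0)\leftarrow R_1(w_1),\dots,R_m(w_m),\Delta,\]
where $w_0,\dots,w_m$ are words and $\Delta$ is a set of inequalities between distinct variables of these words. It stands for the conjunction of its right-hand side, with the variables outside the \textbf{head} $w_0$ existentially quantified. The rule is \textbf{self-join-free} if $R_1,\dots,R_m$ are distinct symbols, and \textbf{positive} if $\Delta=\varnothing$. A \textbf{union} is a finite disjunction of positive rules with a common head.
\end{definition}

We identify rules and unions with the local operators they define. For example, $\cap$ is $()\leftarrow R(),S()$, the projection is $()\leftarrow R(x)$, and the swap is $(xy)\leftarrow R(yx)$. The words of a rule always include its head.

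A homomorphism between positive rules with the same head is a map on variables which fixes the head and sends atoms to atoms. A union is \textbf{reduced} if there is no homomorphism between two of its rules and every endomorphism of each rule is bijective. Deleting redundant rules and atoms turns any union into an equivalent reduced one \cite{CM,SY}.

\section{Relevant extensions and complexity results}

In this section we state our results, which are summarized in Table~\ref{tab}. The set of operators is always fixed, while the vocabulary and its arities are part of the input.

\begin{definition}
A rule is \textbf{ordered} if, whenever $uz$ and $u'z$ are prefixes of words of the rule and $z$ is a variable, we have $u=u'$.
\end{definition}

The condition resembles inversion-freeness in probabilistic databases \cite{JS}. It says nothing about $\Delta$. Hence ordered rules can express counting quantifiers, and also comparisons between different branches, as in $()\leftarrow R(xy),S(x'y'),x\neq y',y\neq y'$. The rule $()\leftarrow R(xz),S(yz)$ is not ordered.

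\begin{theorem}\label{gap}
Let $\F$ be a finite set of self-join-free rules.
\begin{enumerate}
\item[(a)] If all rules of $\F$ are ordered, then every satisfiable $\T\in\OL(\F\cup\{E,I\})$ has a model of size $O(|\T|)$. Satisfiability is \textsc{Pspace}-complete, with or without $E$ and $I$.
\item[(b)] Otherwise satisfiability for $\OL(\F)$ is \textsc{NexpTime}-hard, and there are satisfiable terms of size polynomial in $n$ all of whose models have at least $2^n$ elements.
\end{enumerate}
\end{theorem}

\begin{definition}
For a finite set $W$ of words and a word $u$, let $G_u(W)$ be the simple undirected graph with an edge $\{x,z\}$ whenever $W$ contains a word of the form $u\,x\,w\,z\,w'$. We call $W$ \textbf{thin} if every $G_u(W)$ is a forest. A rule is thin if its set of words is.
\end{definition}

Ordered rules are thin, because their graphs are disjoint unions of stars. The swap and $(xyz)\leftarrow R(xzy),S(xz),P(z)$ are thin as well. Composition $(xz)\leftarrow R(xy),S(yz)$ is not thin, and neither is $(xyz)\leftarrow R(zxy)$. The last example shows that thinness is not a property of the hypergraph of a rule.

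\begin{theorem}\label{swap}
Let $\F$ be a finite set of reduced unions.
\begin{enumerate}
\item[(a)] If all their rules are thin, then every satisfiable $\T\in\OL(\F\cup\{s,I,C\})$ has a model of size $2^{|\T|^{O(1)}}$. Satisfiability is \textsc{NexpTime}-complete, with or without $I$ and $C$.
\item[(b)] Otherwise satisfiability for $\OL(\F\cup\{s\})$ is $\Pi^0_1$-complete.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{three}
Let $\F$ be a finite set of positive self-join-free rules. Satisfiability for $\OL(\F\cup\{I\})$ is \textsc{Pspace}-complete if all the rules are ordered, \textsc{NexpTime}-complete if all are thin but not all are ordered, and $\Pi_1^0$-complete otherwise.
\end{corollary}

The remaining results show what happens outside these classes of operators.

\begin{proposition}\label{selfjoin}
For the rule $F$ given by $()\leftarrow R(xy),R(yz)$, satisfiability for $\OL(F)$ is \textsc{ExpTime}-complete.
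\end{proposition}

\begin{theorem}\label{universal}
Let $L\subseteq\{0,1\}^*$ have a recursively enumerable complement. There is a local operator $F$, defined by one first-order sentence, with the following properties.
\begin{enumerate}
\item[(a)] $L$ reduces in polynomial time to satisfiability for $\OL(F)$.
\item[(b)] Satisfiability for $\OL(F)$ is decided by an alternating polynomial time machine with oracle $L$, each branch of which rejects upon a negative answer.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{degrees}
The satisfiability problems of the logics $\OL(F)$, with $F$ a local operator, realize every recursively enumerable Turing degree. For each $k\geq1$ they include problems complete for $k$-\textsc{ExpTime}, $k$-\textsc{NexpTime} and $k$-\textsc{ExpSpace}.
\end{corollary}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|}
\hline
ordered rules, $E$, $I$ & \textsc{Pspace}\\
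a self-join-free rule that is not ordered & \textsc{NexpTime}-hard\\
unions of thin rules, $s$, $I$, $C$ & \textsc{NexpTime}\\
a reduced union with a non-thin rule, $s$ & $\Pi^0_1$\\
a positive self-join-free non-thin rule, $I$ & $\Pi^0_1$\\
$()\leftarrow R(xy),R(yz)$ & \textsc{ExpTime}\\
a suitable first-order operator & any r.e.\ degree\\
\hline
\end{tabular}
\caption{\label{tab}Operators added to the ordered logic, and the resulting complexities.}
\end{table}

\section{Implicit definitions}

We collect here three tools for writing terms. An operation is \textbf{implicitly definable} if, given argument terms, we can write in polynomial time an axiom and a term, possibly with fresh symbols, with two properties: every model has an expansion satisfying the axiom, and in every model of the axiom the term denotes the result of the operation. Such operations can be eliminated in polynomial time, from the inside out, without changing the domains over which a term is satisfiable. A subterm that is needed several times can be named by a fresh symbol, or by $\exists X$ with $X$ fresh and unary if the subterm is $0$-ary.

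The first tool is \textbf{padding}, $\Pc^+=\{\ov ab\mid\ov a\in\Pc\}$. For $k$-ary $\Pc$ it is implicitly defined in the ordered logic by $\forall^k((\Pc\leftrightarrow\exists X)\cap(\Pc\leftrightarrow\forall X))$. Padding $\top$ and $\bot$ gives the full and empty relations of every arity. The second tool is \textbf{insertion}, $J\Pc=\{\ov abc\mid\ov ac\in\Pc\}$.

\begin{lemma}\label{implicit}
The operations $J$, $C$ and $I$ are implicitly definable in $\OL(s)$.
\end{lemma}
\begin{proof}
We have $J\Pc=s(\Pc^+)$, and $C(\Sc,\Pc)=\Sc\cap J^{k-1}\Pc$ for $k$-ary $\Sc$. For $I\Sc$ take fresh $X,Y$ and the axiom
\[\forall^k\bigl((X\leftrightarrow sX)\to(\Sc\leftrightarrow Y^+)\bigr).\]
The premise holds whenever the last two coordinates are equal, so the axiom forces $Y=I\Sc$. If $X$ compares the last two coordinates in a strict linear order, the premise holds nowhere else.
\end{proof}

The third tool is \textbf{raising}. Suppose that $\T$ uses only local operators. Increase by $k$ the arity of every symbol, and of $\top$ and $\bot$, and put $\forall^k$ in front. The new term says that $\T$ holds in the sections at every $k$-tuple, so it is satisfiable over the same domains as $\T$.

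\section{Extensions by ordered rules}

In this section we prove Theorem~\ref{gap}(a). The difficulty is that an inequality may compare witnesses from different branches of a rule. We handle this with representative families, which go back to Bollob\'as and Monien \cite{Monien}. See \cite{PY} for related work on acyclic queries with inequalities.

\begin{lemma}\label{rep}
Let $M$ be a family of sets of size at most $c$, and let $q\geq0$. There is $M'\subseteq M$ with $|M'|\leq(c+1)^q$ such that every set of size at most $q$ which is disjoint from a member of $M$ is disjoint from a member of $M'$.
\end{lemma}
\begin{proof}
We may assume that $M$ has a member $\mu$. For $q=0$ take $\{\mu\}$. For $q>0$ take $\mu$ together with, for each $e\in\mu$, the subfamily given by induction for $\{\nu\in M\mid e\notin\nu\}$ and $q-1$. A set $Z$ either avoids $\mu$ or contains some $e\in\mu$. In the second case we apply the subfamily for $e$ to $Z\setminus\{e\}$.
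\end{proof}

\begin{lemma}\label{linear}
If $\F$ is a finite set of ordered rules, then every satisfiable $\T\in\OL(\F\cup\{E,I\})$ has a model of size $O(|\T|)$.
\end{lemma}
\begin{proof}
Let $\A\models\T$, and let $r=O(|\T|)$ be the largest arity of a subterm. We count $\cap$ and $\exists$ among the rules, and let $c$ bound the number of variables in a rule.

In an ordered rule, each variable $v$ is preceded by the same word $\ad(v)$ wherever it occurs. Taking the last letter of $\ad(v)$ as the parent of $v$ arranges the variables in a forest, in which each word of the rule is a path from a root. Let $D(v)$ consist of $v$ and its descendants. Call $v$ \emph{bound} if it is not in the head, and \emph{topmost} if moreover $\ad(v)$ is a prefix of the head. The sets $D(v)$ for topmost $v$ partition the bound variables.

Consider a subterm in which a rule is applied at level $k$, a bound variable $v$ of this rule, and a tuple $\ov a\in A^{k+|\ad(v)|}$. A \emph{$v$-match at $\ov a$} is a map $D(v)\to A$ which satisfies all inequalities inside $D(v)$ and all atoms containing $v$, when the $k$ parameters and $\ad(v)$ are read from $\ov a$. We view matches as sets of pairs and choose \emph{representatives} by Lemma~\ref{rep} with $q=c^2$. Let $K(\ov a)$ be the set of values of all representatives at $\ov a$, over all subterms and variables. Each subterm and variable contributes at tuples of one length only. Hence there is $N=O(|\T|)$ such that $r+\sum_{j}|K(a_1\dots a_j)|\leq N$ for all $a_1\dots a_r$.

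We may assume that $|A|>N\geq 1$. Let $B$ have $N$ elements. For $\ov b\in B^{\leq r}$ we define a partial injection $\pi_{\ov b}$ from $B$ to $A$, and we say that the elements of its domain are \emph{named at $\ov b$}. All entries of $\ov b$ will be named at $\ov b$, and we write $g(\ov b)=\pi_{\ov b}(\ov b)$. For the empty tuple take any injection with range $K(\varepsilon)$. To obtain $\pi_{\ov bb}$, first extend $\pi_{\ov b}$ injectively to $b$, if necessary. Then give fresh preimages to those elements of $K(g(\ov bb))$ that have none. The choice of $N$ leaves room for both steps. Since the maps only grow along a branch,
\begin{equation}\label{named}
g(\ov b\,\ov d)=\pi_{\ov b}(\ov b\,\ov d)\quad\text{if all entries of $\ov d$ are named at $\ov b$.}
\end{equation}
Let $R^\B=g^{-1}(R^\A)$ for each symbol $R$. We prove by induction on subterms $\Sc$ that $\ov b\in\sem{\Sc}_\B$ if and only if $g(\ov b)\in\sem{\Sc}_\A$. The cases of $\neg$, $E$ and $I$ follow from injectivity and \eqref{named}.

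Suppose that $\Sc$ applies a rule with head $w_0$ at level $k$, and let $\ov p$ be the prefix of $\ov b$ of length $k$. We consider assignments $\beta$ into $B$ with $\ov p\beta(w_0)=\ov b$. Call $\beta$ \emph{tame} if for each topmost $v$ its values on $D(v)$ are named at $\ov p\beta(\ad(v))$. By \eqref{named}, injectivity and the induction hypothesis, a tame $\beta$ satisfies the rule over $\ov p$ exactly when $\pi_{\ov b}\circ\beta$ satisfies it over $g(\ov p)$.

Assume first that an assignment $\alpha$ witnesses $g(\ov b)\in\sem{\Sc}_\A$. For each topmost $v$ in turn, replace the restriction of $\alpha$ to $D(v)$ by a representative which is disjoint from
\[\{(z,\alpha(z'))\mid z\in D(v),\ z'\notin D(v),\ (z\neq z')\in\Delta\}.\]
Each step preserves satisfaction. The final assignment has the form $\pi_{\ov b}\circ\beta$ with $\beta$ tame, so $\ov b\in\sem{\Sc}_\B$.

Assume conversely that $\beta$ witnesses $\ov b\in\sem{\Sc}_\B$. We treat the bound variables one at a time, descendants first. When treating $v$ we change $\beta$ only on $D(v)$, so that these values become named at $\ov d=\ov p\beta(\ad(v))$. As the children of $v$ have been treated, the values are already named at $\ov d\beta(v)$. By \eqref{named} and the induction hypothesis, $\pi_{\ov d\beta(v)}\circ\beta$ restricts to a $v$-match at $g(\ov d)$. By injectivity this match is disjoint from
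\[Z=\{(z,\pi_{\ov d}(\beta(z')))\mid z\in D(v),\ z'\notin D(v),\ (z\neq z')\in\Delta,\ \beta(z')\text{ named at }\ov d\}.\]
Choose a representative $\nu$ disjoint from $Z$, and replace $\beta$ on $D(v)$ by $\pi_{\ov d}^{-1}\circ\nu$. The atoms still hold by \eqref{named} and the induction hypothesis, and the inequalities inside $D(v)$ hold by injectivity. Consider an inequality $z\neq z'$ with $z\in D(v)$ and $z'\notin D(v)$. If $\beta(z')$ is named at $\ov d$, it holds by the choice of $\nu$. Otherwise it holds because the new value of $z$ is named at $\ov d$. In the end $\beta$ is tame, so $g(\ov b)\in\sem{\Sc}_\A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gap}(a)]
Hardness holds already for the ordered logic \cite[Lemma 5.4]{Jaakkola}. For the upper bound, let $c\geq2$ bound the lengths of the words in $\F$. An alternating machine guesses a domain $B$ of linear size, and labels tuples of $B^{\leq r}$ with the sets of subterms that are claimed to contain them. It requires $\T$ in the label of the empty tuple. At a tuple $\ov p$ it holds the polynomially many labels of the tuples $\ov p\,\ov d$ with $|\ov d|\leq c$, which suffice to verify all applications at level $|\ov p|$. It then moves universally to an extension $\ov pb$ and guesses the next layer of labels. Each tuple is labelled once in a computation tree, so accepting trees correspond to models. The machine runs in polynomial time, which gives \textsc{Pspace}.
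\end{proof}

\section{Extensions by rules that are not ordered}

We now prove Theorem~\ref{gap}(b). All that we extract from a rule that is not ordered is the ability to say that a relation ignores its next-to-last coordinate, and this only on tuples without repetitions.

\begin{lemma}\label{col}
Let $F$ be a self-join-free rule with $c$ variables that is not ordered. There is $k_0\geq2$ such that for each symbol $R$ of arity $j\geq k_0$ we can construct in polynomial time a $0$-ary term $\Col(R)\in\OL(F)$ with the following properties.
\begin{enumerate}
\item[(i)] Every model in which $R$ depends only on its last coordinate expands to a model of $\Col(R)$.
\item[(ii)] In a model of $\Col(R)$ with more than $j+c$ elements, $R(\ov axz)\leftrightarrow R(\ov ayz)$ holds whenever neither $\ov axz$ nor $\ov ayz$ has a repeated entry.
\end{enumerate}
\end{lemma}
\begin{proof}
Take words $w_h,w_i$ of the rule in which some variable has different prefixes. Let $t$ be their longest common prefix, and let $v$ be the first letter of $w_h$ after $t$ that occurs in $w_i$. Then the two words begin with $tuv$ and $tu'v$, where $u$ and $u'$ have no common letter and are not both empty. By symmetry assume that $u$ is non-empty. Put $k_0=|tuv|$ and $k=j-k_0$, and let $S$ be a fresh symbol of arity $k+|tu'v|$.

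Let $X_h$ and $X_i$ be $R$ and $\neg S$, padded to the arities $k+|w_h|$ and $k+|w_i|$. For every other index $l$, let $X_l$ be the full relation of arity $k+|w_l|$. Form the term
\[\neg\exists^{k+|w_0|}\bigl(X_0\cap F(X_1,\dots,X_m)\bigr),\]
and the same term with $\neg R$ and $S$ in place of $R$ and $\neg S$. Their intersection, together with the padding axioms, is $\Col(R)$. It says that
\begin{equation}\label{transfer}
R(\ov p\,\alpha(tuv))\leftrightarrow S(\ov p\,\alpha(tu'v))
\end{equation}
for all $\ov p\in A^k$ and all assignments $\alpha$ that satisfy $\Delta$.

For (i), let $S$ depend on its last coordinate in the same way as $R$. For (ii), write the two tuples as $\ov p\,\alpha(tuv)$ and $\ov p\,\alpha'(tuv)$, where $\alpha$ and $\alpha'$ differ at most on the last letter of $u$. Extend both to injective assignments, using the same fresh values for the remaining variables. Both satisfy $\Delta$, and they give the same right-hand side in \eqref{transfer}.
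\end{proof}

The idea of the reduction is that each tuple demands two kinds of extensions, and $\Col$ makes the extensions of all tuples $\ov ax$ available to a single one of them. The number of kinds thus doubles with each additional coordinate.

\begin{proof}[Proof of Theorem~\ref{gap}(b)]
The following problem is \textsc{NexpTime}-complete (see \cite{BGG}): given a finite set of tiles, a tile $t_0$ and $n\ge1$ in unary, decide whether the $2^n\times2^n$ square has a tiling with $t_0$ at the origin. We identify positions in the square with strings of $m=2n$ bits. Put $r=k_0+m+1$ and $\ell=r+c+1$. For each $j$ with $k_0\leq j\leq r$ we take $j$-ary symbols that give each $j$-tuple a \emph{position}, a \emph{tile} and a \emph{tag} in $\{1,\dots,\ell\}$, using one symbol per bit, tile and tag. With padding, the following statements are expressed by a term of polynomial size.
\begin{enumerate}
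\item Each of these symbols satisfies $\Col$, and each such tuple has exactly one tile and one tag.
\item For $i<m$, each $(k_0+i)$-tuple with position $e_1\dots e_m$ has, for every bit $e$ and every tag, an extension by one element which carries that tag and whose position begins with $e_1\dots e_ie$.
\item Each $(r-1)$-tuple has, for every tag, an extension which carries that tag and the same position and tile.
\item If the position of an $r$-tuple is the right or upper neighbour of the position of its prefix of length $r-1$, then the two tiles fit accordingly. Each $(r-1)$-tuple whose position is the origin has the tile $t_0$.
\end{enumerate}
Given a tiling, take the domain $\{0,1\}^m\times\{1,\dots,\ell\}$ and let each tuple read its position, tile and tag from its last entry. By Lemma~\ref{col}(i) this expands to a model.

Conversely, consider a model. The tags force at least $\ell$ elements, so Lemma~\ref{col}(ii) applies. Fix distinct elements $a_1,\dots,a_{r-2}$, and for $0\leq i\leq m$ put $\ov a_i=a_1\dots a_{k_0+i-1}$. We claim that for every $\ov e\in\{0,1\}^i$ there is $x$ outside $\ov a_i$ such that the position of $\ov a_ix$ begins with $\ov e$. This is trivial for $i=0$. Suppose that $i<m$ and that $x$ works for $\ov e$. Let $e$ be a bit, and write $\ov a_{i+1}=\ov a_iy$. By 2, there are $\ell$ elements $z$ for which the position of $\ov a_ixz$ begins with $\ov ee$. One of them lies outside $\ov a_ixy$, and then $\ov a_iyz$ has the same position. This proves the claim.

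Let $\ov a=\ov a_m$. For each position $p$ choose $x_p$ outside $\ov a$ such that $\ov ax_p$ has position $p$, and let $\tau(p)$ be its tile. Suppose that $q$ is the right or upper neighbour of $p$. By 3, there is $z$ outside $\ov ax_px_q$ such that $\ov ax_qz$ has position $q$ and tile $\tau(q)$. The same is then true of $\ov ax_pz$, so $\tau(p)$ and $\tau(q)$ fit by 4. Hence $\tau$ is a tiling of the required kind.

The $4^n$ elements $x_p$ are distinct. Taking a single tile that fits with itself gives the bound on model size.
\end{proof}

\begin{remark}\label{sorted}
Unbounded arity is essential here. Let $F$ be a positive rule with empty head in which each variable has the same position in all words that contain it, and let $\A\models\T\in\OL(F)$. Build finite non-empty sets $B_1,B_2,\ldots\subseteq A$ as follows. For $k=0,1,\dots$, for each $\ov p\in B_1\times\dots\times B_k$ and each application of $\exists$ or $F$ that is true at $\ov p$, choose a witnessing assignment and put the value of each variable of position $i$ into $B_{k+i}$. Map one finite set onto every $B_j$, and pull the relations back coordinatewise. By induction on subterms this is a model of $\T$, and for bounded arity its size is polynomial. In particular, the extension by $()\leftarrow R(xz),S(yz)$ is in \textsc{NP} for each fixed arity.
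\end{remark}

\section{Decidable extensions with swap}

To prove Theorem~\ref{swap}(a), we simulate thin rules in $\OL(s)$ by means of a special kind of tree decomposition. A \textbf{layout} of a set $W$ of words is a finite tree, labelled by words over the variables of $W$, which satisfies three conditions.
\begin{itemize}
\item The empty word, every single variable of $W$ and every word of $W$ occur as labels.
\item Adjacent labels differ by appending a letter or by swapping the last two letters.
\item The nodes whose labels contain a given variable form a connected set.
\end{itemize}

\begin{lemma}\label{layout}
Every thin set of words has a layout. Every union of thin rules is implicitly definable in $\OL(s)$.
\end{lemma}
\begin{proof}
We use induction on the maximal length of a word. If $W$ has no variables, one node suffices. Otherwise, for each variable $x$ let $W_x=\{w\mid xw\in W\}$. This set is thin, since $G_u(W_x)=G_{xu}(W)$. Let $L_x$ be a layout of $W_x$ with $x$ put in front of every label. For each neighbour $z$ of $x$ in $G_\varepsilon(W)$ that does not occur in $W_x$, attach a leaf $xz$ to a node $x$ of $L_x$. For each edge $\{x,z\}$ of $G_\varepsilon(W)$, join a node $xz$ of $L_x$ to a node $zx$ of $L_z$. The result is a forest, because $G_\varepsilon(W)$ is one. Join one single-letter node of each component to a new node with the empty label.

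A variable $z$ now occurs in all of $L_z$, and in $L_x$ for $x\neq z$ only if $\{x,z\}$ is an edge. There it occupies a connected set that contains the node joined to $L_z$. So we have a layout.

Given a thin positive rule applied at level $k$, root its layout at a node labelled by the head, and place each atom at a node labelled by its word. To a node with label $w$ we assign a term of arity $k+|w|$. It is the intersection of the full relation, the arguments of the atoms placed at the node, and the terms of its children, adjusted by $\exists$, padding or $s$ according to the change of label. By connectedness, a variable outside $w$ that occurs below one child occurs nowhere else. Hence, by induction, the term defines the conjunction of the atoms at or below the node, with the variables outside $w$ existentially quantified. At the root we obtain the rule, and a union is handled with $\cup$.
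\end{proof}

The next lemma is stated in \cite[Theorem 6.4]{Jaakkola}. The domain used there has only polynomially many elements for each $1$-type. This is too few in general, since raising the terms of Theorem~\ref{gap}(b) for $s$ leaves boundedly many $1$-types. We therefore give a proof, which keeps the cyclic choice of witnesses from \cite{GKV,Jaakkola} but repeats it under every tuple.

\begin{lemma}\label{exp}
Every satisfiable $\T\in\OL(s)$ has a model of size $2^{O(|\T|)}$.
\end{lemma}
\begin{proof}
Let $\A\models\T$, and let $r\geq1$ be the largest arity of a subterm. Let $tp(\ov a)$ be the set of subterms that contain $\ov a$, and let $ch(\ov a)=\{tp(\ov aa)\mid a\in A\}$. If there are $n_j$ subterms of arity $j$, put $D_j=2^{n_j}$. Define $N_r=1$ and $N_j=3(D_j+D_{j+1})D_{j+1}N_{j+1}$, and let $B$ have $D_1N_1=2^{O(|\T|)}$ elements. We construct a labelling $\lambda$ of $B^{\leq r}$ with the following properties.
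\begin{enumerate}
\item For each $\ov b\in B^j$ with $j<r$ there is $\ov a\in A^j$ such that $\lambda(\ov b)=tp(\ov a)$ and the labels $\lambda(\ov bx)$ are exactly the members of $ch(\ov a)$, each occurring at least $N_{j+1}$ times.
\item Each pair $(\lambda(\ov bxy),\lambda(\ov byx))$ has the form $(tp(\ov aaa'),tp(\ov aa'a))$.
\end{enumerate}
If the symbols are then interpreted according to $\lambda$, an induction on subterms shows that $\lambda$ gives the true types. So we obtain a model of $\T$.

The size of $B$ lets us satisfy 1 for the empty tuple. Suppose that 1 holds for $\ov b\in B^{j-1}$ and $\ov a$, where $j<r$. Choose $S\subseteq A$ with $|S|\leq D_j+D_{j+1}$ such that each member of $ch(\ov a)$ is $tp(\ov ae)$ for some $e\in S$, and each member of $\bigcup_ach(\ov aa)$ lies in $ch(\ov ae)$ for some $e\in S$. By the choice of $N_j$ there are a map $h:B\to S$ with $\lambda(\ov bx)=tp(\ov ah(x))$ and a partition $B=B_0\cup B_1\cup B_2$ such that each $e\in S$ has at least $D_{j+1}N_{j+1}$ preimages in each part.

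For each $x\in B_i$ and $\gamma\in ch(\ov ah(x))$, write $\gamma=tp(\ov ah(x)a)$ and put $\gamma'=tp(\ov aah(x))$. Choose $e\in S$ with $\gamma'\in ch(\ov ae)$, and pick $N_{j+1}$ preimages $y\in B_{i+1\bmod3}$ of $e$ that have not yet been picked for $x$. For these set $\lambda(\ov bxy)=\gamma$ and $\lambda(\ov byx)=\gamma'$. The cyclic choice prevents conflicts. For all remaining pairs, including those with $x=y$, set $\lambda(\ov bxy)=tp(\ov ah(x)h(y))$. Then 2 holds for $\ov b$, and 1 holds for each $\ov bx$ with the tuple $\ov ah(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{swap}(a)]
Lemmas~\ref{implicit}, \ref{layout} and \ref{exp} give the bound on model size. Since arities are linear in $|\T|$, such a model can be guessed and checked in exponential time. Hardness follows from Theorem~\ref{gap}(b) applied to $s$, or from \cite[Theorem 6.2]{Jaakkola}.
\end{proof}

\section{Undecidable extensions}

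We reduce from the $\Pi^0_1$-complete problem of tiling $\mathbb N\times\mathbb N$. As in the classical reduction for the class $\forall\exists\forall$ \cite{BGG}, the points of the grid are pairs of elements. To deal with self-joins we give each variable its own sort, a standard device in the study of homomorphism problems \cite{Grohe}.

\begin{proof}[Proof of Theorem~\ref{swap}(b)]
The problem is in $\Pi^0_1$ because terms translate into first-order logic. Let $F\in\F$ contain a rule $\rho$, with set of variables $V$, for which some $G_u$ has a cycle $z_1,\dots,z_\ell$ with $\ell\geq3$. Indices are taken modulo $\ell$. We use unary symbols $U_v$ for $v\in V$, called \emph{sorts}, and symbols of arity $|u|+2$, called \emph{pair symbols}. For terms $B_1,\dots,B_\ell$ of arity $|u|+2$, a \emph{violation} is an assignment $\alpha$ on $V$ such that
\[\alpha(v)\in U_v\ \text{ for all }v\qquad\text{and}\qquad\alpha(uz_iz_{i+1})\in B_i\ \text{ for all }i.\]
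We first construct a term that forbids violations.

For each $i$ fix a word $w^i$ of $\rho$ that gives rise to the edge $\{z_i,z_{i+1}\}$. For each word $w$ of $\rho$, let $X_w$ consist of the tuples $\alpha(w)$ such that $\alpha(v)\in U_v$ for all $v$ in $w$, and $\alpha(uz_iz_{i+1})\in B_i$ for all $i$ with $w^i=w$. In $w^i$ one of $z_i,z_{i+1}$ directly follows $u$, so $X_w$ is definable by intersection, swap, insertion and padding. For each argument symbol $R$ of $F$, let $X_R$ be the union of the $X_w$ over the atoms $R(w)$ of $\rho$. Put
\[\Cyc(B_1,\dots,B_\ell):=\neg\exists^{|w_0|}\bigl(X_{w_0}\cap F((X_R)_R)\bigr).\]
Every violation falsifies this term.

The converse holds when the sorts are pairwise disjoint. Indeed, suppose that the term is falsified by a rule $\rho'$ of $F$ and an assignment $\beta$. Define $h(v)$ by $\beta(v)\in U_{h(v)}$. Then $h$ is a homomorphism from $\rho'$ to $\rho$. As $F$ is reduced, $\rho'=\rho$ and $h$ is bijective, so $h$ permutes the atoms. The assignment $\alpha=\beta\circ h^{-1}$ thus falsifies the term as well, and it respects the sorts. For each atom $R(w)$ the tuple $\alpha(w)$ lies in $X_R$, and by its sorts it lies in $X_w$. Also $\alpha(w_0)\in X_{w_0}$. So $\alpha$ is a violation.

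Now let a finite set of tiles be given. Take pair symbols $D$ and $S$, and one pair symbol for each tile. The first $|u|$ coordinates of the pair symbols are universally quantified in all axioms, within their sorts in the case of $\Cyc$, and we omit them. We state that each sort is non-empty, that each pair $(x,y)$ has exactly one tile $\tau(x,y)$, and that every element has a $D$-successor and an $S$-successor in every sort.

The remaining axioms are stated for each listing $y_0,\dots,y_{\ell-1}$ of the cycle, starting anywhere and in either direction. They concern all $c\in U_{y_0}$ and $a_i\in U_{y_i}$, $1\le i\le\ell-1$, with $D(a_i,a_{i+1})$ for $2\leq i\leq\ell-2$. Write $a=a_1$ and $b=a_{\ell-1}$.
\begin{enumerate}
\item If $D(a_1,a_2)$, then $\tau(b,c)=\tau(a,c)$ and $\tau(c,b)=\tau(c,a)$.
\item If $S(a_1,a_2)$, then $\tau(b,c)$ fits to the right of $\tau(a,c)$, and $\tau(c,b)$ fits above $\tau(c,a)$.
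\end{enumerate}
Each forbidden pair of tiles in these statements is excluded by one term $\Cyc$.

A tiling gives a model on $\mathbb N\times V$. Let $U_v=\mathbb N\times\{v\}$, let $D$ and $S$ be equality and successor on the first components, and let $\tau((m,v),(n,v'))$ be the tile at $(m,n)$. The sorts are disjoint and there are no violations.

Conversely, take a model and fix values of the right sorts for the variables outside the cycle, which include those of $u$. From $a\in U_{z_1}$, follow $D$-edges through the sorts $z_\ell,z_{\ell-1},\dots,z_3$. Then return through the same sorts to an element $a'\in U_{z_1}$, using an $S$-edge for the first step and $D$-edges afterwards. By 1 and 2, $\tau(a',c)$ fits to the right of $\tau(a,c)$ for every $c\in U_{z_2}$. In the same way, walking through $z_3,\dots,z_\ell$ and back, each $c\in U_{z_2}$ has some $c'\in U_{z_2}$ such that $\tau(a,c')$ fits above $\tau(a,c)$ for every $a\in U_{z_1}$. Iterating both maps gives a tiling.
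\end{proof}

\begin{proof}[Proof of Corollary~\ref{three}]
The first two cases follow from Theorems~\ref{gap} and~\ref{swap}(a). Suppose that $F\in\F$ is not thin, and hence not ordered. Being self-join-free, it is reduced. We show that $s$ is implicitly definable in $\OL(F,I)$ at all sufficiently large arities. The claim then follows from Theorem~\ref{swap}(b) by raising.

We begin with insertion. Let $d\geq1$ be the length of the word $u$ in the proof of Lemma~\ref{col}. Since $\Delta=\varnothing$, the equivalence \eqref{transfer} is now imposed for all assignments. Thus $\Col(R)$ can be satisfied exactly when $R$ ignores the $d$ coordinates before the last one. For $\Pc$ of large arity and fresh $R$, requiring $\Col(R)$ and $I^dR=\Pc$ therefore forces $I^{d-1}R=J\Pc$.

Now take a cycle as in the previous proof, and direct each edge away from the endpoint that comes first in $w^i$. Form $\Cyc$ at a large level, without sorts, and with each $B_i$ read in the direction of its edge. This needs insertion and padding but no swap. As $F$ is a single self-join-free rule, the term says exactly that there is no violation. Among the $\ell\geq3$ edges, two point in the same direction around the cycle. Put $\Pc$ and $\neg Q$ on these two edges, and $D$ on all others, where $Q$ and $D$ are fresh. Add the same term with $\neg\Pc$ and $Q$, and state that $ID$ is full. Taking equal values along the $D$-edges shows that these axioms force $Q=s\Pc$. They hold when $Q=s\Pc$ and $D$ is equality of the last two coordinates.
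\end{proof}

The operator $I$ cannot be omitted from the corollary. The rule
\[()\leftarrow R_1(xy),R_2(x'y),R_3(xy'),R_4(x'y')\]
is not thin, but by Remark~\ref{sorted} the extension by this rule alone has the finite model property, and so is decidable.

\section{Extensions of other complexities}

We first show that a single self-join leads into the gap of Theorem~\ref{gap}.

\begin{proof}[Proof of Proposition~\ref{selfjoin}]
Satisfiability in the modal logic $\mathrm K$ under a global assumption is \textsc{ExpTime}-hard \cite{BdRV}. After naming subformulas, an instance requires one letter to hold somewhere, and requires a propositional formula and implications $p\to\lozenge q$ and $p\to\square q$ to hold everywhere. With a binary symbol $G$ for the accessibility relation, only the implications with $\square$ are not ordered. For unary $P,Q$ and fresh binary $H$ let
\[\mathrm{No}(P,Q):=\forall\exists H\cap\neg F\bigl((P^+\cap G)\cup(Q^+\cap H)\bigr).\]
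This forbids $G$-edges from $P$ to $Q$. It can be satisfied if all $G$-edges from $P$ end outside $P\cup Q$ and some element lies outside $P\cup Q$, by directing all $H$-edges to that element. We partition the domain into $C_0,C_1,C_2$, state $\mathrm{No}(C_i,C_j)$ for $j\neq i+1\bmod 3$, and express $p\to\square q$ by the three terms $\mathrm{No}(C_i\cap p,C_{i+1}\cap\neg q)$. A model of the result satisfies the modal instance. Conversely, the product of a Kripke model of the instance with a directed $3$-cycle expands to a model of the result.

For the upper bound, add $\exists\Sc$ to the subterms of the input whenever $F\Sc$ is one of them. A \emph{$j$-type} is a set of $j$-ary subterms that respects the Boolean operators. Let $r$ be the largest arity and $j<r$. For a $j$-type $\tau$ and sets $\Gamma,\Theta$ of $(j+1)$-types with $|\Theta|\leq2$, call $(\tau,\Gamma,\Theta)$ \emph{realizable} if in some model a tuple has type $\tau$ and the set $\Gamma'$ of types of its one-element extensions satisfies $\Theta\subseteq\Gamma'\subseteq\Gamma$. It suffices to decide realizability for $j=0$.

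Fix $\tau$. A $(j+2)$-type $\delta$ \emph{fits} a $(j+1)$-type $\sigma$ if no $j$-ary subterm $F\Sc\notin\tau$ has $\Sc\in\delta$ and $\exists\Sc\in\sigma$. It is \emph{neutral} if no such subterm has $\Sc\in\delta$. Given $\Gamma'$, let $\Gamma''$ be the set of types that fit some member of $\Gamma'$. We claim that the triple is realizable exactly when some non-empty $\Gamma'$ between $\Theta$ and $\Gamma$ satisfies the following conditions, the last two being omitted if $j=r-1$.
\begin{enumerate}
\item A $j$-ary subterm $\exists\Sc$ is in $\tau$ exactly when $\Sc$ is in a member of $\Gamma'$.
\item For each $\sigma\in\Gamma'$, the triple $(\sigma,\Gamma'',\{\delta_0\})$ is realizable for some neutral $\delta_0$.
\item For each $F\Sc\in\tau$ there are $\sigma,\sigma'\in\Gamma'$, a neutral $\delta_0$ and a type $\delta$ that fits $\sigma'$, such that $\Sc\in\delta$, $\exists\Sc\in\sigma'$ and $(\sigma,\Gamma'',\{\delta_0,\delta\})$ is realizable.
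\end{enumerate}
The conditions are necessary, because if $\ov p$ has type $\tau$ then every $\ov pxx$ has a neutral type. For sufficiency, give each type of $\Gamma'$ to infinitely many tuples $\ov px$ over a countable domain. For each $x$ choose a model from 2, except that a separate $x$ of type $\sigma$ receives the model from each instance of 3. As there is no equality, these models can be taken countable, with each extension type occurring infinitely often. Copy the relevant sections of the chosen model to the sections at $\ov px$. Do this along a bijection that puts each extension type on infinitely many $y$ such that it fits the type of $\ov py$, using $\sigma'$ for $\delta$ in case 3, and puts $\delta_0$ on all remaining $y$. With the $j$-ary symbols set according to $\tau$, the tuple $\ov p$ then has type $\tau$.

The largest $\Gamma'\subseteq\Gamma$ that satisfies 2 and makes no $\exists\Sc\notin\tau$ true is found by repeatedly deleting offending types. The other requirements are preserved when $\Gamma'$ grows, so it suffices to test them on this set. Each call makes exponentially many recursive calls and the recursion has depth at most $r$, so the total time is exponential.
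\end{proof}

We turn to Theorem~\ref{universal}. Call a binary relation $R$ on $A$ \textbf{mixed} if none of its rows $R[x]$ is $\varnothing$ or $A$. The next lemma lets a mixed relation carry a graph in such a way that different Boolean combinations of the same relations carry unrelated graphs. The colours should be thought of as the types of pairs. In this section graphs are simple and undirected.

\begin{lemma}\label{hide}
There is a first-order formula $\eta(a,b)$ over one binary symbol that always defines a graph and has the following property. Let a countable set $A$ be partitioned into infinite sets $A_1,\dots,A_n$, and let a finite set $\Gamma$ of colours be partitioned into non-empty sets $\Gamma_1,\dots,\Gamma_n$. Call $X\subseteq\Gamma$ mixed if each $\Gamma_i$ meets both $X$ and $\Gamma\setminus X$, and let a graph $G_X$ on $A$ be given for each mixed $X$. Then there is $c:A^2\to\Gamma$ such that
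\begin{enumerate}
\item[(i)] for $x\in A_i$ the map $c(x,\cdot)$ takes exactly the values in $\Gamma_i$, each infinitely often;
\item[(ii)] for each mixed $X$, the formula $\eta$ defines $G_X$ from the relation $R_X=c^{-1}(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $k$ a \emph{key} of $R$ if $R[x]=R[k]$ for all $x\in R[k]$. The formula $\eta(a,b)$ says that $a\neq b$ and that some row equals the symmetric difference $R[k]\mathbin\triangle\{a,b\}$ for some key $k$.

We may assume that mixed sets exist. Choose pairwise disjoint sets $D_X\subseteq A$, one for each mixed $X$, so that each of them meets every $A_i$ infinitely and infinitely many elements remain. We give each $x\in A$ a \emph{plan} $(X,S)$. The elements of $D_X$ get $(X,D_X)$. For each $X$ and each edge $\{a,b\}$ of $G_X$, a separate remaining element gets $(X,D_X\mathbin\triangle\{a,b\})$. Any other element gets some plan of the form $(X,D_X)$. For $x\in A_i$ with plan $(X,S)$, choose $c(x,y)$ uniformly at random from $\Gamma_i\cap X$ if $y\in S$, and from $\Gamma_i\setminus X$ otherwise. All choices are independent.

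Let $Y$ be mixed. For $x$ as above there are three possibilities.
\begin{itemize}
\item If $\Gamma_i\cap Y=\Gamma_i\cap X$, then $R_Y[x]=S$.
\item If $\Gamma_i\cap Y=\Gamma_i\setminus X$, then $R_Y[x]=A\setminus S$.
\item Otherwise $Y$ properly splits $\Gamma_i\cap X$ or $\Gamma_i\setminus X$. As $S$ and $A\setminus S$ are infinite, $R_Y[x]$ equals any given set with probability $0$. We call such a row \emph{random}.
\end{itemize}
Only countably many events are involved in what follows, so we can fix an outcome in which (i) holds and, for each mixed $Y$, each random row of $R_Y$ differs from all other rows of $R_Y$ and differs infinitely from $D_Y$.

Every element of $D_Y$ is a key of $R_Y$ with row $D_Y$. Conversely, let $k$ be any key of $R_Y$ and let $K=R_Y[k]$. By (i) the set $K$ is infinite. The rows of $k$ and of all $x\in K$ are equal, so none of them is random. Hence $K$ differs finitely from some $D_X$ or from its complement. In either case $K$ contains all but finitely many elements of $D_{X'}$, where $X'$ is $X$ or $\Gamma\setminus X$ respectively. For each $i$ pick $x_i\in K\cap D_{X'}\cap A_i$. The row $R_Y[x_i]=K$ is $D_{X'}$ or its complement, and it contains $x_i$. So $K=D_{X'}$ and $\Gamma_i\cap Y=\Gamma_i\cap X'$. This holds for all $i$, whence $X'=Y$ and $K=D_Y$.

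Finally, a row of $R_Y$ that differs finitely from $D_Y$ is not random, and it must come from a plan $(Y,S)$ and be equal to $S$. This is because $D_Y$ differs infinitely from every other $D_X$ and from every $A\setminus D_X$. So the rows of the form $D_Y\mathbin\triangle\{a,b\}$ correspond exactly to the edges of $G_Y$.
\end{proof}

It now suffices to encode $L$ by constraints on graphs to which no operations can be applied.

\begin{lemma}\label{streams}
Let $L\subseteq\{0,1\}^*$ have a recursively enumerable complement. There are first-order sentences $\zeta(G)$, $\nu(G)$, $\sigma_0(G,G')$ and $\sigma_1(G,G')$ about graphs on a common vertex set, such that the following holds for finite sets $\Lambda$ of possibly negated instances of them in graph variables $G_0,G_1,\dots$
\begin{enumerate}
\item[(i)] If $\Lambda$ is satisfiable, then it is satisfiable on a countably infinite set.
\item[(ii)] In polynomial time we can either find that $\Lambda$ is unsatisfiable, or list strings such that $\Lambda$ is satisfiable exactly when all of them are in $L$.
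\item[(iii)] The set $\{\nu(G_0),\sigma_{e_1}(G_1,G_0),\dots,\sigma_{e_n}(G_n,G_{n-1}),\zeta(G_n)\}$ is satisfiable exactly when $e_1\dots e_n\in L$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the usual coding of structures of a fixed finite vocabulary by graphs \cite[Section 5.5]{Hodges}. Fixed formulas recover the structure on a definable set of vertices, and any structure on an infinite, co-infinite subset of a countable set is coded by a graph on that set. We may therefore speak about structures, letting each sentence also assert that its graphs are codes.

Our structures have a constant $o$, a unary function $f$ and a partition into $P_0,P_1,P_\#$. The classes of $o,f(o),f^2(o),\dots$ form the \emph{stream} of the structure, an element of $\{0,1,\#\}^\omega$. Let $M$ be a Turing machine that searches its infinite input for the first $\#$, and then halts exactly when the preceding string is not in $L$. The standard description of computations gives a sentence $\psi$, with additional symbols, such that $M$ does not halt on the stream of any model of $\psi$, and every stream on which $M$ does not halt belongs to a model in which $(o,f)$ is zero and successor on $\mathbb N$. The structures also have two truth-valued \emph{flags}, a constant called the \emph{name}, and unary relations $W_0,W_1$.

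The sentence $\zeta$ says that the first flag is set and $P_\#$ is everything. The sentence $\nu$ says that the second flag is set and $\psi$ holds. The sentence $\sigma_e(G,G')$ says that the two structures have the same universe, $o$ and $f$, that the name of the first lies in $W'_e$, that $P'_e(o)$ holds, and that $P'_d(f(x))\leftrightarrow P_d(x)$ for all $d$ and $x$.

Reject $\Lambda$ if it contains an instance together with its negation. Its positive members impose equations $\alpha_i=\#^\omega$ and $\alpha_j=e\alpha_i$ on the streams. While there are two different equations $\alpha_j=e\alpha_i$ and $\alpha_j=e'\alpha_{i'}$, reject if $e\neq e'$, and otherwise identify $\alpha_i$ with $\alpha_{i'}$. Then reject if some stream variable is the left side of equations of both kinds. Now follow the equations from a variable $\alpha_i$. Either we reach $\#^\omega$, which forces $\alpha_i=w\#^\omega$ for a string $w\in\{0,1\}^*$, or we reach a cycle or a variable without an equation. List $w$ if the first case applies and $\nu(G_i)\in\Lambda$.

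If $\Lambda$ is satisfiable, it is not rejected and all listed strings are in $L$. Conversely, suppose that this is so. Setting the variables without an equation to $0^\omega$ yields a solution in which all streams of the second case are free of $\#$. Realize these streams on $\mathbb N$, satisfying $\psi$ where it is required. Give different graph variables different names, and make the flags and the sets $W_e$ as small as the positive members of $\Lambda$ permit. Then exactly the positive members of $\Lambda$ are true instances. This proves (i) and (ii), and (iii) is a special case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{universal}]
Each sentence of Lemma~\ref{streams} gives a sentence about one or two binary relations: the relations are mixed, and the graphs that $\eta$ defines from them satisfy the given sentence. We work with the resulting four local operators. They can be merged into one operator $F$ with two additional $0$-ary arguments that select among them, and the two logics reduce to each other in polynomial time.

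For (a), translate the set in Lemma~\ref{streams}(iii) into a term with binary symbols $R_0,\dots,R_n$. A model of the term provides suitable graphs. Conversely, given the graphs, apply Lemma~\ref{hide} with one part and $\Gamma=\{0,1\}^{n+1}$. The sets $X_i$ of colours with $i$th bit $1$ are mixed and distinct, so we can prescribe $G_{X_i}=G_i$ and take $R_i=R_{X_i}$.

For (b), let $\T$ be a term whose subterms have arity at most $r$. Consider finite trees with all leaves at depth $r$, in which each node of depth $k$ is labelled by a set of $k$-ary subterms. For a node $p$ of depth $k$ and a $(k+2)$-ary subterm $\Sc$, let $X_\Sc$ be the set of grandchildren of $p$ whose labels contain $\Sc$. Call it mixed if each child of $p$ has children both inside and outside $X_\Sc$. The tree is a \emph{certificate} if the root label contains $\T$ and every node $p$ satisfies the following conditions.
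\begin{enumerate}
\item Its label respects the Boolean operators, and contains a subterm $\exists\Sc$ exactly when the label of some child contains $\Sc$.
\item Its label contains no application of the four operators with an argument $\Sc$ for which $X_\Sc$ is not mixed.
\item Take one graph variable for each distinct mixed set $X_\Sc$, and let $\Lambda_p$ record the truth values that the label gives to the remaining applications. Then $\Lambda_p$ is satisfiable.
\end{enumerate}

A certificate yields a model on $\mathbb N$. We map tuples to nodes by a function $g$, sending the empty tuple to the root, so that the tuples $\ov px$ are mapped onto the children of $g(\ov p)$, each infinitely often. Choose $g$ on single elements accordingly. Once $g$ is defined on all $\ov px$, apply Lemma~\ref{hide} as follows. The parts $A_i$ are the preimages of the children of $g(\ov p)$, the set $\Gamma_i$ consists of the children of the $i$th child, and the graphs $G_{X_\Sc}$ form a solution of $\Lambda_{g(\ov p)}$ on $\mathbb N$. The graphs for the other mixed sets are arbitrary. Put $g(\ov pxy)=c(x,y)$. If the symbols are interpreted by the labels, induction on subterms shows that $\ov a\in\sem{\Sc}$ exactly when the label of $g(\ov a)$ contains $\Sc$. For the four operators this uses that the section of an argument $\Sc$ at $\ov p$ is $c^{-1}(X_\Sc)$.

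Conversely, a model yields a certificate in which each node has $O(|\T|^2)$ children. We select a prefix-closed set of tuples, labelled by the subterms that contain them, starting with the empty tuple. For each selected $\ov p$ of length $k<r$ we select one arbitrary extension and the following tuples:
\begin{itemize}
\item for each $(k+1)$-ary subterm, an extension of $\ov p$ inside it and one outside it, where these exist;
\item for each $(k+2)$-ary subterm whose section at $\ov p$ is not mixed, a tuple $\ov px$ for which the row of $x$ is empty or full;
\item for each two $(k+2)$-ary subterms with different sections at $\ov p$, a tuple $\ov pxy$ on which they differ, together with $\ov px$.
\end{itemize}
Then $X_\Sc$ is mixed exactly when the section of $\Sc$ is, and $X_\Sc=X_{\Sc'}$ exactly when the two sections are equal. So the graphs that $\eta$ defines from the sections satisfy $\Lambda_{\ov p}$, and we have a certificate.

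The machine searches for such a certificate one branch at a time. It holds a node together with its children and grandchildren, and checks 1--3, using Lemma~\ref{streams}(ii) and the oracle for 3. It then moves universally to a child and guesses the next layer.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{degrees}]
By Theorem~\ref{universal} the satisfiability problem is Turing equivalent to $L$. If $L$ is complete for one of the listed classes, hardness follows from (a). For membership, the machine in (b) can be simulated in exponential time, and it asks at most exponentially many queries, each of polynomial length. For the nondeterministic classes we guess a set of queries and verify that it is contained in $L$, which suffices because negative answers only cause rejection.
\end{proof}

\section{Conclusion}

We have seen that, among local operators given by self-join-free rules, the jump from \textsc{Pspace} to \textsc{NexpTime}-hardness observed in \cite{Jaakkola} is avoided exactly by the ordered rules. Among unions of positive rules, the ordered logic with swap already simulates everything that can be added to it without losing decidability. For first-order operators in general, every recursively enumerable degree occurs.

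Two questions are suggested by these results. The first is whether unions added to the plain ordered logic can give a complexity other than \textsc{Pspace} or \textsc{ExpTime} without being \textsc{NexpTime}-hard. The second is where the border of decidability lies when neither $s$ nor $I$ is available, since by Remark~\ref{sorted} thinness is then not the right criterion. We have also not addressed decidability for non-ordered rules combined with inequalities, which includes the question about $\mathrm{GRA}(s,E,\neg,C,\cap,\exists)$ raised in \cite{Jaakkola}.

\end{document}
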